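# The Exact Price of the Best of All Worlds in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal strategy of Zhang et al. (2024) inherits the regret bound of any expert for strongly convex and exp-concave functions, but pays an extra term of order at least $\sqrt T$ for general convex functions. We determine how far this can be improved. Consider $K$ experts whose regret bounds are *hereditary*, i.e., do not increase when the loss sequence is restricted to an interval. First, suppose that some expert $i$ is promised to meet a known budget $R_i$. For large budgets, the minimax regret is asymptotically $\mathbb E\max_i R_i\zeta_i$, where the $\zeta_i$ are independent standard exponential variables. Second, without any promise, a deterministic algorithm inherits the smallest bound up to the factor $\ln K+2\ln\ln K+O(1)$, with an additive term independent of $T$. This factor is optimal up to an *additive* universal constant: below it, every algorithm pays $\Omega(\sqrt T)$ again. The lower bounds hold on every domain and for smooth functions. Finally, if the bounds are only nondecreasing in time, no finite factor suffices, even for two experts.

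## 1. Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf x_t$ in a convex set $\mathcal X$, observes a convex function $f_t$, and pays $f_t(\mathbf x_t)$. After $T$ rounds it is judged by its regret
$$
\mathrm{Reg}_T=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T f_t(\mathbf x).
$$
The worst-case rate for general convex functions is $\Theta(\sqrt T)$ (Zinkevich, 2003; Abernethy et al., 2008). Many algorithms do better on favorable sequences, such as those with small losses (Srebro et al., 2010) or slowly varying gradients (Chiang et al., 2012). Their bounds are incomparable, so one would like a single algorithm that enjoys all of them.

Zhang et al. (2024) achieve this when the functions have curvature. Their strategy, USC, runs existing algorithms as black-box experts. For strongly convex and exp-concave functions, it inherits the bound of *any* expert up to an additive $O(\log\log T)$ term, a property they call the best of all worlds. For general convex functions, the additive term grows to $O(\sqrt{T\log\log T})$, which can erase the advantage of a problem-dependent bound.

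We ask what the best possible guarantee is in this last case. Given $K$ experts with regret bounds $B_1,\dots,B_K$, for which $\rho$ can a learner ensure
$$
\mathrm{Reg}_T\le\rho\min_i B_i+o(\sqrt T)\,? \tag{1}
$$
Without a condition on the bounds, no $\rho$ works (Theorem 1). For hereditary bounds, which include the small-loss and gradient-variation bounds, Bhaskara et al. (2020) obtain $\rho=O(\log K)$ for linear functions. We give sharp answers in two settings.

**Known Budgets.** The learner is given $R=(R_1,\dots,R_K)$ and is promised that $B_i\le R_i$ for some unknown $i$. We show that, as the budgets grow, the minimax regret is asymptotic to
$$
\Phi(R)=\mathbb E\max_{i}R_i\zeta_i , \tag{2}
$$
where $\zeta_1,\dots,\zeta_K$ are independent exponential variables of mean one (Theorems 2 and 3). For equal budgets, this is the budget times the harmonic number $h_K=\sum_{k\le K}1/k$.

**Unknown Budgets.** Without a promise, the threshold in (1) is
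$$
\rho=\ln K+2\ln\ln K+O(1).
$$

- Above the threshold, a deterministic algorithm attains (1) with an additive term independent of $T$ (Theorem 4).
- Below it, every algorithm needs an additive term $\Omega(\sqrt T)$ (Theorem 5).

Thus not knowing the budget raises the factor by $2\ln\ln K+O(1)$. Using USC as one of the experts gives a best-of-all-worlds guarantee for all three types of functions (Corollary 6).

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 treat known and unknown budgets, Section 5 contains the proofs, and Section 6 lists open questions.

## 2. Related Work

### 2.1 Universal Algorithms

MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) adapt to unknown curvature through surrogate losses. USC instead lets its experts see the original functions, and cancels the meta-regret against the curvature. Later methods obtain the gradient-variation bound for general convex functions as well (Yan et al., 2024; Yu and Zhao, 2026), or replace the ensemble by one learner (Yang et al., 2026). These methods target particular bounds, whereas we study the inheritance of arbitrary ones.

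### 2.2 Combining Regret Bounds

The closest work is that of Bhaskara et al. (2020), who call hereditary bounds *monotone*. They restart the experts and double a guess of the best bound. This gives a factor $O(K)$ deterministically and $O(\log K)$ in expectation. We take both the condition and the idea of restarting from them. Our contribution is the exact value (2) and the factor up to an additive constant, with matching algorithms and lower bounds.

Cutkosky (2019) combines parameter-free algorithms by adding their iterates, which requires small regret at the origin. Banerjee et al. (2024) combine follow-the-leader with one worst-case bound at the factor $e/(e-1)$, and prove a lower bound of $1.43$ for that pair.

### 2.3 Competitive Analysis

Logarithmic and harmonic ratios are classical when switching has a cost, as in metrical task systems (Borodin et al., 1992), the choice among online algorithms (Azar et al., 1993), and the traversal of disjoint paths (Fiat et al., 1998). Those lower bounds do not apply directly to OCO, where the learner moves for free and may ignore the experts.

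Our algorithms use several known devices. The restart rule is the CUSUM recursion of Page (1954). The first weight rule is a form of probability matching, as in Gravin et al. (2016). The second is related to multi-scale exponential weights (Bubeck et al., 2017) and randomized ski rental (Karlin et al., 1994).

## 3. Known Budgets

We first fix the model and explain why heredity is needed. We then present the strategy and its guarantees.

### 3.1 Preliminaries

**Assumption 1.** Each $f_t$ is convex, and $\|\nabla f_t(\mathbf x)\|_2\le G$ on $\mathcal X$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

Both assumptions hold throughout, and we write $\Delta=GD$ and $f_{s:t}=(f_s,\dots,f_t)$.

**Definition 1.** An *expert* is a deterministic online algorithm $A$ together with a function $B\ge0$ of finite loss sequences, such that the regret of $A$ on any $f_{1:n}$ is at most $B(f_{1:n})$. The expert is *hereditary* if
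$$
B(f_{s:t})\le B(f_{1:n})\qquad\text{for all }1\le s\le t\le n.
$$
It is *anytime* if this is required only for $s=1$.

We abbreviate $B_i(f_{1:T})$ to $B_i$. Every algorithm has a smallest hereditary bound: the largest regret that a fresh copy suffers on an interval, or zero if that is negative.

Our lower bounds hold for every $\mathcal X$ and all $G,H>0$. They use an oblivious adversary whose functions are also nonnegative and $H$-smooth on $\mathcal X$. They apply to every randomized learner, even one that knows $T$ and the experts and observes each function in full.

### 3.2 Motivations

For curved functions, USC needs no condition on the experts' bounds. For general convex functions, even the anytime property is not enough.

**Theorem 1.** *There are two anytime experts and a universal constant $c>0$ with the following property. For all large $T$ and every learner, some sequence of affine functions satisfies*
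$$
\min\{B_1,B_2\}=0\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T]\ge cGD\sqrt T .
$$

The obstacle is that an expert can build up negative regret which the learner fails to share, and then spend it. Heredity lets the learner prevent this by restarting the expert.

### 3.3 Our Restarting Strategy

Let $O_t=\min_{\mathbf x\in\mathcal X}\sum_{s\le t}f_s(\mathbf x)$ and $O_0=0$. For each expert, the strategy keeps a *debt* $Z_t^i$.

**Algorithm 1.** Start a copy of each $A_i$ and set $Z_0^i=0$. For $t=1,2,\dots$:

1. Set $b_t^i=\Delta+\max_{0\le s<t}Z_s^i$, and compute a probability vector $p_t$ from $b_t$.
2. Receive $\mathbf x_t^i$ from each copy and play $\mathbf x_t=\sum_ip_t^i\mathbf x_t^i$.
3. Observe $f_t$, pass it to the copies, and set
$$Z_t^i=\max\{0,\ Z_{t-1}^i+f_t(\mathbf x_t^i)-(O_t-O_{t-1})\}.$$
4. For each $i$ with $Z_t^i=0$, replace the copy of $A_i$ by a fresh one.

The algorithm never evaluates $B_i$. It runs one copy of each expert and computes one offline minimum per round.

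Given budgets $R$, let $\bar R_i=R_i+\Delta$ and $S_t=\{i:b_t^i\le\bar R_i\}$. We use the weights
$$
p_t^i=\Pr\Big[i=\arg\max_{j\in S_t}\bar R_j\zeta_j\Big]. \tag{3}
$$

### 3.4 The Minimax Regret

**Theorem 2.** *If the experts are hereditary and $B_i\le R_i$ for some $i$, then Algorithm 1 with weights (3) satisfies*
$$\mathrm{Reg}_T\le\Phi(R)+h_K\Delta.$$

**Theorem 3.** *There are $K$ hereditary experts with the following property. For every $R\in(0,\infty)^K$ and $\varepsilon>0$, there is $c>0$ such that, for all large $T$, some scale $s\ge c\sqrt T$ and some distribution over $f_{1:T}$ satisfy:*

- *every sequence in the support has $B_i\le sR_i$ for some $i$;*
- *every learner has $\mathbb E[\mathrm{Reg}_T]\ge(1-\varepsilon)\Phi(sR)$.*

**Remark.** The leading constants match for every $K$ and every ratio of budgets. For two experts, the value is $R_1+R_2-R_1R_2/(R_1+R_2)$.

## 4. Unknown Budgets

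### 4.1 Motivations

With equal known budgets, the factor is $h_K=\ln K+O(1)$. Guessing the budget by doubling multiplies this by a constant, so we keep all guesses at once. Each pair of an expert and a guess receives a small initial weight. This weight grows exponentially until the expert's debt refutes the guess.

Informally, two costs arise. Guesses must be resolved to relative accuracy $1/\ln K$. Moreover, the initial weights may consume only a $1/\ln K$ fraction of the regret. Each requirement adds $\ln\ln K$ to the factor.

### 4.2 The Upper Bound

Let $g(z)=\int_1^z e^{u-1}\,du/u$ for $z\ge1$, and $g(z)=0$ for $z<1$. Given parameters $\gamma_1,\dots,\gamma_K>0$, we use
$$
p_t^i=\gamma_i\,g(a_t/b_t^i), \tag{4}
$$
where $a_t$ is the unique positive number that makes the weights sum to one.

**Theorem 4.** *For hereditary experts, Algorithm 1 with weights (4) satisfies, for every $T$ and $i$,*
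$$
\mathrm{Reg}_T\le\Big(1+\sum_j\gamma_j\Big)\,g^{-1}(1/\gamma_i)\,(B_i+\Delta),
$$
*and $g^{-1}(y)\le\ln y+\ln\ln(ey)+3$ for $y\ge1$. In particular, for $K\ge2$, the choice $\gamma_i=1/(K\ln K)$ gives*
$$
\mathrm{Reg}_T\le\big(\ln K+2\ln\ln K+O(1)\big)\Big(\min_iB_i+\Delta\Big).
$$

### 4.3 The Lower Bound

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $K\ge2$ and $0\le\rho\le\ln K+2\ln\ln K-C$. There are $K$ hereditary experts and $c>0$ such that, for all large $T$ and every learner, some sequence satisfies*
$$
\mathbb E[\mathrm{Reg}_T]\ge\rho\min_iB_i+c\sqrt T .
$$

**Remark.** Online gradient descent alone has regret $O(\sqrt T)$. Hence, as $\rho$ crosses a window of constant width, the best additive term drops from $\Theta(\sqrt T)$ to $O(1)$. The constant $c$ depends on $K,G,D,H$, and we have not optimized it. The hard experts are built for the proof, so particular families of experts may be cheaper to combine.

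### 4.4 Universal Extensions

We recall the guarantee of Zhang et al. (2024), for a constant number of candidate algorithms. On $\lambda$-strongly convex functions with $\lambda\in[1/T,1]$, USC has regret at most $B_{\rm str}+O(\lambda^{-1}\log\log T)$. Here $B_{\rm str}$ is the smallest bound of a candidate run with a grid value in $[\lambda/2,\lambda]$. The same holds for $\alpha$-exp-concave functions, with $B_{\exp}$ and $\alpha$ in place of $B_{\rm str}$ and $\lambda$.

**Corollary 6.** *Suppose the candidates of USC and $K$ further experts are hereditary. Run Algorithm 1 with weights (4), giving USC the parameter $1$ and each further expert the parameter $1/K$. Then, simultaneously,*
$$
\mathrm{Reg}_T\le
\begin{cases}
9B_{\rm str}+O(\lambda^{-1}\log\log T)&\text{for $\lambda$-strongly convex functions},\\
9B_{\exp}+O(\alpha^{-1}\log\log T)&\text{for $\alpha$-exp-concave functions},\\
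O(\log(K+1))\,(\min_iB_i+\Delta)&\text{for general convex functions}.
\end{cases}
$$

**Remark.** Theorems 2 and 4 use only that each loss is convex and varies by at most $\Delta$ over $\mathcal X$. They therefore cover composite losses $f_t+r$, after adding the range of $r$ to $\Delta$.

## 5. Analysis

We prove the upper bounds first. The lower bounds then share one construction.

### 5.1 Proof of Theorem 2

**Lemma 1.** *For hereditary experts and $t\le T$, Algorithm 1 satisfies $Z_t^i\le b_t^i\le B_i+\Delta$. Moreover,*
$$
\mathrm{Reg}_T\le\sum_i\sum_{t=1}^Tp_t^i(Z_t^i-Z_{t-1}^i), \tag{5}
$$
*and for any $0\le w_1\le\dots\le w_\tau$,*
$$
\sum_{t=1}^\tau w_t(Z_t^i-Z_{t-1}^i)\le w_\tau b_\tau^i. \tag{6}
$$

*Proof.* For $s\le t$, we have $O_t-O_{s-1}\ge\min_{\mathbf x}\sum_{u=s}^tf_u(\mathbf x)$. Taking $s=t$ gives $Z_t^i\le Z_{t-1}^i+\Delta\le b_t^i$.

Suppose $Z_t^i>0$, and let $s$ be the first round of the current copy. Then
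$$
Z_t^i=\sum_{u=s}^tf_u(\mathbf x_u^i)-(O_t-O_{s-1})\le B_i(f_{s:t})\le B_i .
$$
Thus all debts are at most $B_i$, and $b_t^i\le B_i+\Delta$.

By Jensen's inequality, $f_t(\mathbf x_t)-(O_t-O_{t-1})\le\sum_ip_t^i(Z_t^i-Z_{t-1}^i)$. Summing over $t$ gives (5). Finally, the left side of (6) equals $w_\tau Z_\tau^i-\sum_{t<\tau}(w_{t+1}-w_t)Z_t^i$, and debts are nonnegative. ∎

The sets $S_t$ decrease with $t$, and they are nonempty by the promise and Lemma 1. Let $\tau_i\in[1,T]$ be the last round with $i\in S_t$. The weight $p_t^i$ is nondecreasing up to $\tau_i$ and zero afterwards. So (5) and (6) give
$$\mathrm{Reg}_T\le\sum_i\bar R_i\,p_{\tau_i}^i.$$

Relabel the experts so that $\tau_1\le\dots\le\tau_K$. Put $Q_i=\max_{j\ge i}\bar R_j\zeta_j$ and $Q_{K+1}=0$. Since $S_{\tau_i}\supseteq\{i,\dots,K\}$ and the exponential law is memoryless,
$$
\bar R_i\,p_{\tau_i}^i\le\bar R_i\Pr[\bar R_i\zeta_i>Q_{i+1}]=\mathbb E(\bar R_i\zeta_i-Q_{i+1})_+=\mathbb EQ_i-\mathbb EQ_{i+1}.
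$$
The sum telescopes to $\Phi(\bar R)$. This is at most $\Phi(R)+h_K\Delta$, because $\mathbb E\max_i\zeta_i=h_K$. ∎

### 5.2 Proof of Theorem 4

Each $b_t^i$ is nondecreasing in $t$, and hence so is $a_t$. Set $a_0=0$. For $R>0$, define
$$
w(R,a)=R^{-1}e^{a/R-1}\,\mathbf 1\{R\le a\}.
$$
This function is nondecreasing in $a$, and direct integration gives
$$
\int_b^\infty w(R,a)\,dR=g(a/b),\qquad R\,w(R,a)=\mathbf 1\{R\le a\}+\int_0^aw(R,s)\,ds. \tag{7}
$$
Let $w_t^i(R)=w(R,a_t)\mathbf 1\{b_t^i\le R\}$. By the first identity, $p_t^i=\gamma_i\int_\Delta^\infty w_t^i(R)\,dR$.

Fix $i$ and $R\ge\Delta$, and let $\tau\le T$ be the last round with $b_\tau^i\le R$. By (6) and the second identity in (7),
$$
\sum_{t=1}^Tw_t^i(R)(Z_t^i-Z_{t-1}^i)\le R\,w(R,a_\tau)\le\mathbf 1\{R\le a_T\}+\sum_{t=1}^T(a_t-a_{t-1})\,w_t^i(R).
$$
Multiply by $\gamma_i$, integrate over $R$, and sum over $i$. With (5), we obtain
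$$
\mathrm{Reg}_T\le a_T\sum_j\gamma_j+\sum_{t=1}^T(a_t-a_{t-1})\sum_ip_t^i=\Big(1+\sum_j\gamma_j\Big)a_T .
$$
Since $p_T^i\le1$, we have $a_T\le g^{-1}(1/\gamma_i)\,b_T^i$. Lemma 1 now gives the regret bound.

To estimate $g^{-1}$, let $y\ge1$, $l=\ln(ey)$ and $z=\ln y+\ln l+3$. Then $z\le3l$, so
$$g(z)\ge\frac{e^{z-1}-1}{z}\ge\frac{e^2yl-1}{3l}\ge y.$$
For $\gamma_i=1/(K\ln K)$, the factor is therefore at most $(1+1/\ln K)(\ln K+2\ln\ln K+O(1))$, as claimed. ∎

### 5.3 Proof of Corollary 6

The analysis of USC applies to any run of at most $T$ rounds with the same parameter grid. Since its candidates are hereditary, the guarantee recalled in Section 4.4 bounds the regret of a fresh copy of USC on every interval. It therefore bounds the smallest hereditary bound of USC. Apply Theorem 4 with $1+\sum_j\gamma_j=3$ and $g^{-1}(1)\le3$. ∎

### 5.4 The Hard Experts

Choose $\mathbf x_\pm\in\mathcal X$ at distance $D$, with midpoint $\mathbf x_0$. The map
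$$\pi(\mathbf x)=2\langle\mathbf x-\mathbf x_0,\mathbf x_+-\mathbf x_-\rangle/D^2$$
sends $\mathcal X$ onto $[-1,1]$. Fix an injective code from $(\mathbb Q\cap[-1,1])^K$ into $[\Delta,2\Delta]$.

The algorithm $A_i$ is defined as follows. If $f_{t-1}(\mathbf x_0)$ is the code of a vector $q$, it plays the point of the segment $[\mathbf x_-,\mathbf x_+]$ at which $\pi$ equals $q^i$. Otherwise, and in its first round, it plays $\mathbf x_0$. We give $A_i$ its smallest anytime bound in Theorem 1, and its smallest hereditary bound in Theorems 3 and 5.

Our adversaries produce convex $2$-Lipschitz functions $\varphi_t$ on $[-1,1]$ that are $H_0$-smooth, with $H_0$ independent of $T$. They also *recommend* to each expert a rational point for round $t+1$, depending only on the randomness up to round $t$. We set
$$
f_t=\beta\,\varphi_t\circ\pi+\text{constant},\qquad\beta=\min\{GD/4,\ HD^2/(4H_0)\},
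$$
where the constant makes $f_t(\mathbf x_0)$ the code of the recommendations. For linear $\varphi_t$, we take $\beta=GD/4$.

Then $f_t$ is nonnegative, $G$-Lipschitz and $H$-smooth on $\mathcal X$, and all regrets are $\beta$ times those for $\varphi_t$. We may therefore work on $[-1,1]$. A fresh copy of $A_i$ follows its recommendations except in its first round, which costs at most $4$. The learner can read the recommendations too.

### 5.5 Proof of Theorem 1

Let $n=\lfloor\sqrt{T/168}\rfloor$. We use $\varphi_t(x)=\sigma_tx$, and write $S$ for the running sum of the slopes. The first slope is zero. Four phases follow.

1. For $2n$ rounds, the slopes alternate between $+1$ and $-1$. Both experts play $-\sigma_t$.
2. The slopes are independent fair signs until $S=\xi n$ for some $\xi\in\{\pm1\}$. One expert plays $+1$ and the other plays $-1$.
3. For $n$ rounds, the slope is $-\xi$. Both experts play $\xi$.
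4. The slopes are independent fair signs until $|S|=4n$. Both experts play $0$.

Later slopes are zero, and the sequence is cut at round $T$.

At any time, regret equals cumulative loss plus $|S|$. Consider the expert that plays $-\xi$ in phase 2. Its regret is nonpositive in phase 1, and at most $-2n+n+n=0$ in phase 2. In phase 3, its cumulative loss is at most $-3n$ while $|S|\le n$. From then on, its cumulative loss is $-4n$ while $|S|\le4n$. Its anytime bound is therefore zero.

The learner has expected loss zero in the random rounds, and total loss at least $-3n$ in the others. The expected length of the construction is $1+3n+17n^2\le T/8$. By Markov's inequality, phase 4 ends by round $T$ with probability at least $7/8$. The expected regret is thus at least $\beta(-3n+\frac78\cdot4n)=\beta n/2$, and some sequence in the support attains this value. ∎

### 5.6 From Martingales to Loss Sequences

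A *script* is a process with a state $W\in[0,\infty)^K$, started at zero. At each step, depending on its past coin tosses, it does one of the following:

- it *charges*, adding $1$ to every coordinate;
- it *bets* a stake $q\in(\mathbb Q\cap[-1,1])^K$, adding $\xi q$ to $W$ for a fresh fair sign $\xi$;
- it halts.

A script must keep $W\ge0$ and halt almost surely. Let $N$ be the number of charges, let $W_*^i$ be the largest value of $W^i$, and let $W_*=\min_iW_*^i$. The next lemma turns $N$ into the regret of the learner and $W_*^i$ into the bound of expert $i$.

**Lemma 2.** *For every script with $\mathbb EN<\infty$, there is $c>0$ with the following property. For all large $T$, there are $U'\ge c\sqrt T$ and a random sequence $f_{1:T}$, coupled with a run of the script, such that*

- *$B_i\le U'(W_*^i+12)$ for all $i$, almost surely;*
- *every learner has $\mathbb E[\mathrm{Reg}_T]\ge U'(\mathbb EN-6)$.*

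*Proof.* Stop the script after $M\ge2$ steps, with $M$ so large that $\mathbb EN$ drops by at most $1$. This does not increase any $W_*^i$. Let $\eta=1/M$, and let $U$ be the largest even integer with $2M^{2M+2}U^2\le T$. Assume $U\ge4$, and put $U'=\beta U$.

*Construction.* Step $k$ uses an interval $I_k$ with center $z_k$ and radius $r_k=\eta^{k-1}$, where $z_1=0$. Define
$$
\psi_k(x)=\int_0^{\operatorname{dist}(x,I_k)}\min\Big\{1,\frac u{\eta r_k}\Big\}\,du .
$$
This function is convex, $1$-Lipschitz and $M^M$-smooth, and it vanishes on $I_k$.

The step begins with a *noise block*, in which
$$\varphi_t(x)=\sigma_t(x-z_k)+\psi_k(x)$$
for independent fair signs $\sigma_t$. The block ends when its signs sum to $\xi_kU/r_k$ for some $\xi_k\in\{\pm1\}$. If the step is a bet with stake $q$, then $\xi_k$ is the script's coin, and expert $i$ is recommended $z_k+r_kq^i$. If the step is a charge, all experts are recommended $z_k$.

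For a bet, a *refund block* of $U$ rounds follows. Its losses alternate between $x$ and $-x$, and all experts are recommended the minimizer in each round.

We then set $z_{k+1}=z_k-\xi_k(1-\eta)r_k$, so that $I_{k+1}\subset I_k$. After the script halts, all $\varphi_t$ are zero. We keep the first $T$ rounds.

*The experts.* Fix $x\in[-1,1]$, and let $\bar x$ be its projection onto the interval with center $z_k$ and radius $(1+\eta)r_k$. Outside that interval, $|\psi_k'|=1$. So throughout noise block $k$,
$$\varphi_t(x)\ge\varphi_t(\bar x)\ge\sigma_t(\bar x-z_k).$$
Hence $x$ has loss at least $-(1+\eta)U$ over a complete noise block. It has loss zero over a complete refund block.

The recommendations to expert $i$ have loss $0$ over a charge and $U\xi_kq^i-U$ over a bet. In both cases, their regret against $x$ over step $k$ is at most
$$U(W_k^i-W_{k-1}^i+\eta),$$
where $W_k$ is the state after step $k$. Since $W\ge0$, these bounds sum to at most $U(W_*^i+1)$ over any run of consecutive complete steps.

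Over a contiguous part of a noise block, the regret is at most $(2U/r_k)(2+\eta)r_k\le5U$. Over any part of a refund block, it is nonpositive. An interval of rounds meets at most two steps that it does not contain. Adding $4$ for the first round of a fresh copy proves the first claim.

*The learner.* Suppose that $k$ steps are complete at round $T$, of which $N'$ are charges. Take the comparator $z_{k+1}$. For each $j\le k$, it lies in $I_{j+1}$, so its loss over step $j$ is at most $-(1-2\eta)U$. Its loss over an unfinished step is at most $1$.

Let $\mathcal M$ be the sum of the terms $\sigma_t(x_t-z_j)$ over all noise rounds $t\le T$, where $x_t$ is the learner's point and $j$ is the step containing $t$. Each $\sigma_t$ is a fresh sign, so $\mathbb E\mathcal M=0$. There are at most $(k-N'+1)U$ refund rounds, and $\psi_j\ge0$. The regret is therefore at least
$$
\mathcal M-(k-N'+1)U+k(1-2\eta)U-1\ \ge\ \mathcal M+U(N'-4).
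$$
The expected length of the whole construction is at most $M(U^2M^{2M}+U)\le T/M$. It is thus unfinished at round $T$ with probability at most $1/M$, in which case at most $M$ charges are lost. Together with the initial truncation, this gives $\mathbb EN'\ge\mathbb EN-2$ and proves the second claim. ∎

Both of our scripts are made of *periods*. A period is one charge, followed by an *excursion* of each active coordinate in turn. In an excursion of coordinate $i$, the script bets the $i$-th unit vector until $W^i$ returns to its value before the charge. The *height* $Y$ of the excursion is the largest excess of $W^i$ over that value. By the gambler's ruin formula,
$$
\Pr[Y\ge y]=1/y\qquad(y=1,2,\dots). \tag{8}
$$
Let $Y_s^i$ be the height of the $s$-th excursion of coordinate $i$. We regard these variables as drawn in advance, independently of each other and of all other bets. We call $\bar Y_s^i=\max_{s'\le s}Y_{s'}^i$ the *record* after $s$ excursions.

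### 5.7 Proof of Theorem 3

Take $n$ large, and let $n_i=\lfloor nR_i\rfloor\ge2$. Run periods with all coordinates active. Halt at the first moment by which every coordinate $i$ has visited $n_i$. The last coordinate to do so has $W_*^i=n_i\le nR_i$.

By (8), $N$ is the maximum of independent geometric variables with success probabilities $1/n_i$. The $i$-th of them can be written as $\lceil\zeta_i/\ln\frac{n_i}{n_i-1}\rceil$, which is at least $(n_i-1)\zeta_i$. Hence
$$n\Phi(R)-2h_K\le\mathbb EN<\infty.$$

Apply Lemma 2 and put $s=U'(n+12/\min_iR_i)$. Then $B_i\le sR_i$ for some $i$, and every learner satisfies
$$
\mathbb E[\mathrm{Reg}_T]\ge U'\big(n\Phi(R)-2h_K-6\big)\ge(1-\varepsilon)\Phi(sR),
$$
provided $n$ is large in terms of $R$ and $\varepsilon$. ∎

### 5.8 Proof of Theorem 5

**Lemma 3.** *There is a universal constant $C_0$ such that, for all large $K$, there are scripts with arbitrarily large finite $\mathbb EN$ and*
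$$\mathbb EN\ge(\ln K+2\ln\ln K-C_0)\,\mathbb EW_*.$$

Choose $C\ge C_0+1$ so large that the theorem is vacuous for the remaining values of $K$. Then $\mathbb EN\ge(\rho+1)\mathbb EW_*$, and Lemma 2 gives
$$
\mathbb E\Big[\mathrm{Reg}_T-\rho\min_iB_i\Big]\ge U'\Big(\frac{\mathbb EN}{\rho+1}-6-12\rho\Big)\ge U'
$$
once $\mathbb EN$ is large enough. Some sequence in the support attains this value. ∎

### 5.9 Proof of Lemma 3

We add two features to the script of Section 5.7, each worth $\ln\ln K$. Coordinates skip some excursions and clear their charges through a shared lottery, which never takes them above their records. In addition, the script waits for a favorable moment to halt.

**Parameters.** Let
$$
\ell=\Big\lfloor\frac{\ln K}8\Big\rfloor,\quad\nu=\lfloor\ln\ell\rfloor-9,\quad L=\lfloor\ln(K\ell)\rfloor+\nu,\quad J=\Big\lfloor(\ell-1)\ln\frac\ell2\Big\rfloor .
$$
Then $L=\ln K+2\ln\ln K-O(1)$. For large $K$, we have $\nu\ge0$ and $3L/4-\nu\ge4\ell$.

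Take an integer $m>J$ and a positive multiple $n$ of $2^L$. In particular, $n\ge\ell^2\ge J$. Set
$$t_u=2n\,\ell^{u+1}(\ell-1)^{m-u}\qquad(0\le u\le m),$$
so that $t_u-t_{u-1}=t_u/\ell$.

**Stages.** The script starts with $t_0$ periods in which all coordinates are active. Stage $u=1,\dots,m$ consists of $t_u/\ell$ further periods. A coordinate $i$ that enters stage $u$ with record $r$ is active except in the last
$$
v_u^i=\Big\lfloor\frac{(\min\{r,t_u/2\}-t_u/\ell)_+}{\ell}\Big\rfloor \tag{9}
$$
periods. It is thus active for at least half of the stage, and the stage ends with $W=v_u$.

The script then holds a *lottery*. By betting $v_u/t_m$ repeatedly, it makes $W=\mu v_u$, where $\mu$ is a fair random walk that starts at $1$ and has steps $\pm1/t_m$. The walk stops at $0$ or $\ell$. At $0$, the next stage begins. At $\ell$, which has probability $1/\ell$, the script *commits*. By (9), no coordinate exceeds its record while inactive or during the lottery.

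If the script commits in a stage $j\le J$, or completes stage $m$ without committing, it halts at once.

**Endgame.** Suppose it commits in a stage $j>J$, and put $R=t_j/(2\ell)$, a multiple of $n$. The script continues with periods in which all coordinates are active. For $0\le k\le\lfloor L/4\rfloor$, define the consecutive windows
$$
P_k=\Big(LR\big(\tfrac32-2^{-k-1}\big),\ LR\big(\tfrac32-2^{-k-2}\big)\Big].
$$
They all lie beyond $t_j$, because $L\ge4\ell$. The script *succeeds*, and halts, after the first period at which the current values satisfy
$$N\in P_k\quad\text{and}\quad N\ge(L-k)W_*\qquad\text{for some }k.$$
If this never happens, it halts at the end of the last window.

In the endgame, the excursions of coordinate $i$ start from the base value $\ell v_j^i$. So $W_*^i$ is at most twice the current record, and it is at most the record if $v_j^i=0$.

In Steps 1–3, we condition on committing in a given stage $j>J$. This does not change the law of the heights.

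**Step 1: an event that forces success.** Fix $k$ and a coordinate, whose index we omit. Let $y$ be an integer with $(L-k)y\in P_k$. There are at least $2^{-k-2}R$ such integers, and each satisfies $R<y\le2R$. Put $\theta=L-k-\nu$, so that $\theta y\ge4\ell R=2t_j$. Let $\mathcal G_y$ be the event that

(a) $Y_s\le y$ for all $s\le\theta y$;

(b) $Y_s=y$ for some $s\in(t_j,2t_j]$;

(c) $\Lambda:=\ell^{-1}\sum_{u=j-J+1}^j(y-\bar Y_{t_u/4})\le4y$.

For each $u$ in this sum,
$$t_u\ge t_je^{-J/(\ell-1)}\ge4R\ge2y. \tag{10}$$
Before stage $u$, the coordinate has made at least $t_{u-1}/2\ge t_u/4$ excursions and at most $t_j$. On $\mathcal G_y$, its record at that time therefore lies between $\bar Y_{t_u/4}$ and $y$. By (9) and (10), its number of inactive periods is at least
$$
\sum_{u=j-J+1}^j\Big(\frac{\bar Y_{t_u/4}-t_u/\ell}{\ell}-1\Big)\ge\frac{Jy}\ell-\Lambda-\frac{t_j}\ell-J\ge(\ln\ell-9)\,y\ge\nu y .
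$$
Here we used $\sum_ut_u/\ell\le t_j$, $J/\ell\ge\ln\ell-2$, $t_j/\ell\le2y$ and $J\le y$.

Also, $y\le t_j/\ell$ implies $v_j=0$. After period $(L-k)y=\theta y+\nu y$, the coordinate has made at most $\theta y$ excursions, so $W_*\le y$. Thus $\mathcal G_y$ forces success by the end of $P_k$.

**Step 2: the probability of success.** By (8), event (a) has probability $(y/(y+1))^{\theta y}\ge e^{-\theta}$. Given (a), the first $\theta y$ heights are independent and satisfy
$$
\Pr[Y=y]=\frac1{y^2},\qquad\Pr[Y\le z]=1-\frac{y-z}{(z+1)y}\le e^{-(y-z)/y^2}\quad(0\le z<y).
$$
Since $t_j\le y^2$, event (b) has conditional probability at least $t_j/(2y^2)\ge\ell/(4R)$.

Still given (a), for $s\le t_j$ we have
$$\mathbb E[y-\bar Y_s]=\sum_{z=0}^{y-1}\Pr[\bar Y_s\le z]\le\sum_{h\ge1}e^{-sh/y^2}\le \frac{y^2}s.$$
Summing a geometric series and using (10) gives $\sum_{u=j-J+1}^j1/t_u\le\ell/(4R)$. Hence $\mathbb E\Lambda\le y^2/R\le2y$, and (c) has conditional probability at least $1/2$.

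Events (b) and (c) involve disjoint sets of excursions. Therefore
$$\Pr[\mathcal G_y]\ge\frac{e^{-\theta}\ell}{8R}\ge\frac{e^k}{8KR}.$$
The events $\mathcal G_y$ are disjoint for different $y$, because $\mathcal G_y$ implies $\bar Y_{2t_j}=y$. So one of them occurs with probability at least $(e/2)^k/(32K)$. The $K$ coordinates have independent heights. The probability of no success by the end of $P_k$ is thus at most
$$
\varepsilon_k=\exp\big(-(e/2)^k/32\big).
$$

**Step 3: the ratio in the endgame.** By (8), $\Pr[\min_i\bar Y_s^i>z]\le(s/z)^K$. Integrating over $z\ge2s$ shows that, for any event $\mathcal F$,
$$
\mathbb E\Big[\mathbf 1_{\mathcal F}\min_i\bar Y_s^i\Big]\le2s\big(\Pr[\mathcal F]+2^{-K}\big). \tag{11}
$$
On success in window $k$, we have $LW_*-N\le Nk/(L-k)\le2kR$. Without success, $W_*\le2\min_i\bar Y_{2LR}^i$. Combining these bounds with Step 2 and (11),
$$
\mathbb E[LW_*-N\mid j]\le2R\sum_{k\ge0}\varepsilon_k+8L^2R\big(\varepsilon_{\lfloor L/4\rfloor}+2^{-K}\big)\le C_1R
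$$
for a universal constant $C_1$. Since $N\ge LR$, for large $K$ we get
$$
\mathbb E[W_*\mid j]\le\frac{1+C_1/L}{L}\,\mathbb E[N\mid j]\le\frac{\mathbb E[N\mid j]}{L-C_1}. \tag{12}
$$

**Step 4: averaging over the stages.** The script commits in stage $j$ with probability $\ell^{-1}(1-1/\ell)^{j-1}=t_1/(\ell t_j)$, and then $N\ge t_j$. Hence $\mathbb EN\ge mt_1/\ell$. It never commits with probability $t_0/t_m$.

By (11), halting immediately after stage $j$ gives $W_*$ a conditional mean of at most $3t_j$. All immediate halts together therefore contribute at most $3(J/\ell+1)t_1$ to $\mathbb EW_*$. With (12),
$$
\mathbb EW_*\le\Big(\frac1{L-C_1}+\frac{3(J+\ell)}m\Big)\mathbb EN .
$$
For large $m$, this gives $\mathbb EN\ge(L-C_1-1)\,\mathbb EW_*$. The script halts almost surely, $N$ is bounded, and $\mathbb EN\ge t_0$ grows without bound with $n$. ∎

## 6. Conclusion and Future Work

For general convex functions, the best of all worlds has a multiplicative price. With known budgets, the minimax regret is asymptotically $\mathbb E\max_iR_i\zeta_i$. Without them, the optimal factor is $\ln K+2\ln\ln K+O(1)$. The order $\sqrt T$ in the additive term of USC cannot be reduced below this threshold, nor at any factor if the bounds are merely anytime.

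Three questions remain. First, we have not determined the optimal factor for each fixed $K$ when budgets are unknown. Second, our lower bounds fix $K$ and let $T$ grow, so they leave open the trade-off when $K$ grows with $T$. Third, Algorithm 1 computes an offline minimum in every round, and we do not know whether $O(K)$ gradient queries per round suffice for the same guarantees.
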